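\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Convergence for Optimal Execution with Uncertain Market Impact]
{A Short Proof of the Convergence Theorem for Optimal Execution with Uncertain Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{Primary 91G80; Secondary 93E20, 60H10.}
\keywords{Optimal execution, market impact, scaling limit, subordinator, coupling}

\begin{abstract}
Ishitani and Kato proved that the value functions of a discrete-time execution problem with random market impact converge to that of a control problem driven by a subordinator. They assume bounded Lipschitz coefficients for the log price, a convex limiting impact function, and i.i.d.\ noise that is suitably bounded below and close to the rescaled increments of the subordinator. We give a short proof of their theorem under the same hypotheses. The proof compares the factors by which trading multiplies the price, rather than their logarithms. These factors are close uniformly over all strategies, so no optimal strategy or truncation of trades is needed, and one estimate gives both the upper and the lower bound.
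\end{abstract}

\maketitle

\section{Introduction}

A trader who sells a large position pushes the price down. This effect is called market impact (MI), and the optimal execution problem asks how sales should be scheduled in its presence. Following the discrete-time models of Bertsimas and Lo \cite{BL} and Almgren and Chriss \cite{AC}, Kato \cite{Kato} obtained a continuous-time model with deterministic MI as a limit of discrete-time ones.

Ishitani and Kato \cite{IK} allowed the MI of each trade to carry a random coefficient. They showed that the value functions still converge, and that the noise survives in the limit as a subordinator. The limiting problem is analysed in \cite{IK2} and \cite[Section 5.3]{KatoS}. The proof in \cite{IK}, which is the only one we know, estimates differences of log prices. To keep these under control, it first takes an optimal discrete strategy whose trades lie below a threshold, by analogy with a result of \cite{Kato}. The upper and lower bounds are then proved by separate chains of approximations, with moment bounds supplied by a comparison theorem for stochastic differential equations (SDEs).

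In this paper we prove the same theorem without these steps. We write the price as $Qe^U$, where $Q=e^{-A}$, $A$ is the accumulated MI, and $U$ is a continuous process with bounded coefficients. A very large trade may give quite different values of $A$ in the two models, but it then makes $Q$ small in both. In fact, a trade of any size $\psi$ contributes an expected error of only $o(1)\psi$ to $Q$ (Lemma \ref{lem_trade}). The sizes add up to at most the initial holding, so the total error vanishes uniformly over all strategies. A weighted Gronwall estimate (Lemma \ref{lem_sde}) carries this over to the price.

Section \ref{sec_model} recalls the model and the theorem, and lists the ingredients that we take from earlier work. The proof is in Section \ref{sec_proof}, and Section \ref{sec_concl} records where the hypotheses are used.

\section{The Model and Main Result}\label{sec_model}

The setting is that of \cite{IK}. Let $B$ be a standard Brownian motion on a complete probability space. Let $b,\sigma:\R\to\R$ be bounded by $K$ and Lipschitz with constant $K$. Write $Y(r;v,x)$, $r\ge v$, for the solution of $dY=\sigma(Y)dB+b(Y)dr$ that starts from $x$ at time $v$. Fix $\Phi_0>0$. A state consists of cash, shares and price, and lies in $D=\R\times[0,\Phi_0]\times[0,\infty)$. The class $\mathcal C$ of utility functions consists of the continuous non-decreasing $u:D\to[0,\infty)$ for which there are $C_u,m_u>0$ with
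\begin{equation}\label{growth}
u(w,\varphi,s)\le C_u(1+|w|^{m_u}+s^{m_u}).
\end{equation}

In the $n$th discrete model, selling $\psi$ shares at time $l/n$ lowers the log price by $c^n_lg_n(\psi)$. Here $g_n\in C^1([0,\Phi_0])$ is non-decreasing with $g_n(0)=0$, and the $c^n_l$ are positive, i.i.d.\ in $l$, and independent of $B$. For $0\le k\le n$, let $\mathcal A^n_k(\varphi)$ be the set of non-negative $(\psi_l)_{0\le l<k}$ such that $\sum_l\psi_l\le\varphi$ a.s.\ and $\psi_l$ is measurable with respect to
\[
\mathcal F^n_l=\sigma\{(B_v)_{v\le l/n},\,c^n_0,\dots,c^n_{l-1}\}.
\]
The state starts from $(W^n_0,\varphi^n_0,S^n_0)=(w,\varphi,s)\in D$ and evolves by
\begin{equation}\label{discrete}
\begin{gathered}
W^n_{l+1}=W^n_l+\psi_lS^n_le^{-c^n_lg_n(\psi_l)},\qquad
\varphi^n_{l+1}=\varphi^n_l-\psi_l,\\
\log S^n_{l+1}=Y\Big(\frac{l+1}n;\frac ln,\log S^n_l-c^n_lg_n(\psi_l)\Big).
\end{gathered}
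\end{equation}
The value function is
\[
V^n_k(w,\varphi,s;u)=\sup_{\psi\in\mathcal A^n_k(\varphi)}\E[u(W^n_k,\varphi^n_k,S^n_k)].
\]
The hypotheses on MI are as follows.
\begin{itemize}
\item[{[A]}] There is a continuous non-decreasing $h:[0,\infty)\to[0,\infty)$ such that $\varepsilon_n:=\sup_{\psi\in[0,\Phi_0]}|g_n'(\psi)-h(n\psi)|\to0$.
\item[{[B1]}] $\gamma_n:=\operatorname{ess\,inf}c^n_0>0$, and $h(x/\gamma_n)/n\to0$ for every $x\ge0$.
\item[{[B2]}] The law $\mu_n$ of $(c^n_0+\dots+c^n_{n-1})/n$ converges weakly to a law $\mu$.
\item[{[B3]}] $\mu_n=\mu*p_n$, where the laws $p_n$ are infinitely divisible and satisfy one of the following:
\begin{itemize}
\item[(a)] $\int x^2p_n(dx)=O(n^{-3})$;
\item[(b)] $\int xp_n(dx)=O(1/n)$, and $p_n$ is carried by $[-K_n,\infty)$ or by $(-\infty,K_n]$, where $0<K_n=O(1/n)$.
\end{itemize}
\end{itemize}
The limit $\mu$ is infinitely divisible and carried by $[0,\infty)$. Let $L$ be a subordinator, independent of $B$, such that $L_1$ has law $\mu$. The last hypothesis concerns its L\'evy measure $\nu$ and implies $\E[L_1]<\infty$.
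\begin{itemize}
\item[{[C]}] $\int_{(0,\infty)}(z+z^2)\,\nu(dz)<\infty$.
\end{itemize}

For the continuous model, put $g(\zeta)=\int_0^\zeta h(y)dy$, and let $(\mathcal F_r)_r$ be the filtration generated by $B$, $L$ and the null sets. Let $\mathcal A_t(\varphi)$ be the set of non-negative $(\mathcal F_r)_r$-adapted processes $(\zeta_r)_{0\le r\le t}$, left-continuous with right limits, such that $\int_0^t\zeta_rdr\le\varphi$ a.s.\ and $\|\zeta\|_\infty:=\sup_{r,\omega}\zeta_r(\omega)<\infty$. The state starts from $(w,\varphi,s)$ and evolves by
\begin{equation}\label{continuous}
\begin{gathered}
dW_r=\zeta_rS_rdr,\qquad d\varphi_r=-\zeta_rdr,\qquad S_r=e^{X_r},\\
dX_r=\sigma(X_r)dB_r+b(X_r)dr-g(\zeta_r)dL_r.
\end{gathered}
\end{equation}
The value function is
\[
V_t(w,\varphi,s;u)=\sup_{\zeta\in\mathcal A_t(\varphi)}\E[u(W_t,\varphi_t,S_t)].
\]
In both models the price stays at zero if $s=0$. We write $[x]$ for the integer part of $x$.

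\begin{theorem}[{Ishitani and Kato \cite[Theorem 2.3]{IK}}]\label{main}
Assume {\rm[A]}, {\rm[B1]--[B3]} and {\rm[C]}. Then, for all $(w,\varphi,s)\in D$, $t\in[0,1]$ and $u\in\mathcal C$,
\[
\lim_{n\to\infty}V^n_{[nt]}(w,\varphi,s;u)=V_t(w,\varphi,s;u).
\]
\end{theorem}

\begin{remark}
From \cite{IK} we keep the coupling in Lemma \ref{lem_coupling}(i), the two conversions between discrete and continuous strategies, the removal of the MI term before Gronwall's inequality is applied, and the use of monotonicity in cash for the upper bound. For deterministic MI, Kato \cite[proof of Proposition 2]{KatoS} factorises the price as we do and stops when the accumulated MI reaches a given level, in order to construct the price process. The shortening comes from the uniform bound in Lemma \ref{lem_trade} and the weighted estimate \eqref{stability}.
\end{remark}

\begin{remark}
The traders in the two models observe different noises. In \cite{IK} their filtrations are identified. Lemma \ref{lem_info} justifies passing from one to the other by the standard principle that independent randomisation does not raise the value of a control problem; see \cite{BeL} for a general treatment.
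\end{remark}

\section{Proofs}\label{sec_proof}

If $t=0$ or $s=0$, both value functions equal $u(w,\varphi,s)$. We therefore fix $t\in(0,1]$, $u\in\mathcal C$ and $(w,\varphi,s)\in D$ with $s>0$. Throughout, $n$ is large, $k=[nt]$, $c_l=c^n_l$ and $\Delta_lL=L_{(l+1)/n}-L_{l/n}$. We omit the arguments of $V^n_k$ and $V_t$. The time $r$ ranges over $[0,t]$, and we put
\[
\underline r=[nr]/n,\qquad \bar r=(\underline r+1/n)\wedge t.
\]

\subsection{Preliminaries}

Besides the inequalities of Doob, Burkholder--Davis--Gundy and Gronwall, we use two standard facts.
\begin{itemize}
\item[(F1)] For random elements $\xi,\lambda$ of Polish spaces, there is a measurable $f$ such that $(\xi,f(\xi,\theta))$ has the law of $(\xi,\lambda)$ whenever $\theta$ is uniform on $[0,1]$ and independent of $\xi$ \cite[Theorem 6.10]{Kal}.
\item[(F2)] Let $A$ be c\`adl\`ag and adapted to a filtration in which $B$ is a Brownian motion. Then
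\begin{equation}\label{eq_U}
U_r=\log s+\int_0^r\sigma(U_v-A_v)dB_v+\int_0^rb(U_v-A_v)dv
\end{equation}
has a unique continuous solution, which is a.s.\ a fixed measurable function of the paths of $A$ and $B$. Indeed, the Picard iterates converge uniformly a.s., and the It\^o integral of an adapted c\`adl\`ag process is a.s.\ a fixed measurable function of its path and that of $B$ \cite{Kar}.
\end{itemize}

\begin{lemma}\label{lem_sde}
Let $A,A'$ be non-negative non-decreasing processes as in {\rm(F2)}, for the same filtration. Let $U,U'$ be the corresponding solutions of \eqref{eq_U}, and put $Q=e^{-A}$, $Q'=e^{-A'}$. Then, for every $m>0$,
\begin{gather}
\E\big[\sup_re^{mU_r}\big]\le4s^me^{mK+m^2K^2/2},\qquad
\E\big[\sup_r|U_r-U_{\underline r}|^4\big]\le\frac Cn,\label{moments}\\
\E\big[\sup_r(Q_r\wedge Q'_r)^2|U_r-U'_r|^2\big]\le C\,\E\Big[\int_0^t|Q_r-Q'_r|^2dr\Big],\label{stability}
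\end{gather}
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
The martingale part $N$ of $U$ has $\langle N\rangle_t\le K^2$, so $\E[e^{mN_t}]\le e^{m^2K^2/2}$. Doob's inequality for the submartingale $e^{mN/2}$ gives the first bound in \eqref{moments}. By the Burkholder--Davis--Gundy inequality, the oscillation of $U$ over an interval of length at most $1/n$ has fourth moment at most $C/n^2$. Summing over at most $n$ intervals gives the second bound.

Put $H=Q\wedge Q'$. For $y\in(0,1)$, let $\tau=\inf\{r:H_r^2\le y\}\wedge t$ and $F(r)=\E[\sup_{v\le r\wedge\tau}|U_v-U'_v|^2]$. The function $F$ is bounded because $b$ and $\sigma$ are. Doob's inequality and the Lipschitz condition give
\[
F(r)\le20K^2\Big(\int_0^rF(v)dv+\E\Big[\int_0^\tau|A_v-A'_v|^2dv\Big]\Big).
\]
Since $H$ is non-increasing, Gronwall's inequality yields
\[
\E\big[\sup_r1_{\{H_r^2>y\}}|U_r-U'_r|^2\big]\le C\,\E\Big[\int_0^t1_{\{H_r^2>y\}}|A_r-A'_r|^2dr\Big].
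\]
Integrate over $y\in(0,1)$. As $\int_0^11_{\{H_r^2>y\}}dy=H_r^2$, and $H|A-A'|\le|Q-Q'|$ by the mean value theorem, we obtain \eqref{stability}.
\end{proof}

The value $V^n_k$ depends on the noise only through its law, so we are free to choose how $c=(c_l)_{l<n}$ is coupled with $L$.

\begin{lemma}\label{lem_coupling}
On an extension of the probability space, $c$ can be realised, with the prescribed law and independently of $B$, so that the following hold.
\begin{itemize}
\item[(i)] $c_l=n\Delta_lL+\delta_l$, where $\delta=(\delta_l)_{l<n}$ is i.i.d.\ and independent of $(B,L)$, and $\E[|\delta_l|]\le\kappa/n$ with $\kappa>0$ independent of $n$.
\item[(ii)] There is a random vector $\theta$, independent of $(B,c)$, such that for each $l$ the path $(L_v)_{v\le l/n}$ is a.s.\ a measurable function of $(\theta,c_0,\dots,c_{l-1})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) As $p_n$ is infinitely divisible, there are i.i.d.\ $\delta_0,\dots,\delta_{n-1}$, independent of $(B,L)$, whose average has law $p_n$. The i.i.d.\ variables $n\Delta_lL+\delta_l$ then have an average with law $\mu*p_n=\mu_n$. The characteristic function of this infinitely divisible law has no zeros, so it has only one continuous $n$th root equal to $1$ at the origin. Hence $n\Delta_lL+\delta_l$ has the law prescribed for $c_l$.

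In case (a) of [B3], $\E[\delta_0^2]\le n\int x^2p_n(dx)=O(n^{-2})$. In case (b), $\delta_0$ inherits the mean and the one-sided bound of the average, so $\E[|\delta_0|]\le|\E[\delta_0]|+2K_n=O(1/n)$.

(ii) Let $\lambda_l=(L_{l/n+v}-L_{l/n})_{0\le v\le1/n}$. The pairs $(c_l,\lambda_l)$ are i.i.d.\ and independent of $B$. By (F1), $(B,c,(\lambda_l)_l)$ has the law of $(B,c,(f(c_l,\theta_l))_l)$, where $\theta=(\theta_l)_l$ is i.i.d.\ uniform and independent of $(B,c)$. Applying (F1) again, to the latter triple and $\theta$, we can choose such a $\theta$ with $\lambda_l=f(c_l,\theta_l)$ a.s.\ for every $l$.
\end{proof}

We use this coupling from now on. The next lemma compares the effects of a single trade in the two models.

\begin{lemma}\label{lem_trade}
There are constants $\eta_n\to0$ such that
\[
\E\big[|e^{-c_0g_n(\psi)}-e^{-g(n\psi)L_{1/n}}|\big]\le\eta_n\psi\qquad\text{for all }\psi\in[0,\Phi_0].
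\]
\end{lemma}

\begin{proof}
Put $\ell=nL_{1/n}$ and $a=g(n\psi)/n=\int_0^\psi h(ny)dy$. By [A], $|g_n(\psi)-a|\le\varepsilon_n\psi$. Taking the conditional expectation of $\ell+\delta_0\ge\gamma_n$ given $\ell$ shows that $\ell\ge\gamma_n-\kappa/n$. Thus both $c_0$ and $\ell$ are at least $\beta:=(\gamma_n-\kappa/n)\vee0$, and the mean value theorem gives
\[
\E\big[|e^{-c_0g_n(\psi)}-e^{-\ell a}|\big]\le\E[c_0]\,\varepsilon_n\psi+\frac\kappa n\,ae^{-\beta a}.
\]
Fix $x\ge2\kappa\Phi_0$. If $n\psi\le x/\gamma_n$, then $a\le\psi h(x/\gamma_n)$. Otherwise $\gamma_n>x/(n\psi)\ge2\kappa/n$, so $\beta\ge\gamma_n/2$ and $ae^{-\beta a}\le1/\beta\le2n\psi/x$. The smallest possible $\eta_n$ therefore satisfies
\[
\eta_n\le(\E[L_1]+\kappa)\varepsilon_n+\kappa\,\frac{h(x/\gamma_n)}n+\frac{2\kappa}x.
\]
Let $n\to\infty$, using [A] and [B1], and then let $x\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

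Define $\mathcal B^n$ in the same way as $\mathcal A^n_k(\varphi)$, but with $\mathcal F^n_l$ replaced by the larger $\sigma$-field $\mathcal F_{l/n}\vee\sigma\{\delta_0,\dots,\delta_{l-1}\}$. For $\psi\in\mathcal B^n$, the trade $\psi_l$ is independent of $(c_l,\Delta_lL)$, and we may assume that $\psi_l\le\varphi$ everywhere. The corresponding selling speed is
\[
\hat\psi_r=\sum_{l<k}n\psi_l\,1_{(l/n,(l+1)/n]}(r).
\]
We solve all SDEs in the filtration of $B$ enlarged by $(L,\delta)$ at time $0$, in which $B$ is still a Brownian motion. Then \eqref{discrete} makes sense for $\psi\in\mathcal B^n$, and \eqref{continuous} makes sense for $\zeta=\hat\psi$ as well as for $\zeta\in\mathcal A_t(\varphi)$. Write
\[
J^n(\psi)=\E[u(W^n_k,\varphi^n_k,S^n_k)],\qquad J(\zeta)=\E[u(W_t,\varphi_t,S_t)].
\]

\begin{lemma}\label{lem_info}
Let $\psi\in\mathcal B^n$.
\begin{itemize}
\item[(i)] If each $\psi_l$ is $\mathcal F^n_l$-measurable, then $J(\hat\psi)\le V_t$.
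\item[(ii)] If each $\psi_l$ is $\mathcal F_{l/n}$-measurable, then $J^n(\psi)\le V^n_k$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), $\psi_l$ is a measurable $[0,\varphi]$-valued function of $(B_v,L_v)_{v\le l/n}$ and $\delta$, and $\delta$ is independent of $(B,L)$. Freezing $\delta$ at almost any value turns $\hat\psi$ into an element of $\mathcal A_t(\varphi)$. By (F2), the terminal state is a fixed measurable function of $(\psi,B,L)$. Fubini's theorem thus expresses $J(\hat\psi)$ as an average of numbers not exceeding $V_t$.

In case (ii), Lemma \ref{lem_coupling}(ii) shows that $\psi_l$ is a.s.\ a measurable $[0,\varphi]$-valued function of $(B_v)_{v\le l/n}$, $c_0,\dots,c_{l-1}$ and $\theta$. Freeze $\theta$, which is independent of $(B,c)$, and argue in the same way.
\end{proof}

The following estimate serves for both halves of the theorem.

\begin{lemma}\label{lem_compare}
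For each $n$, let $\psi^n\in\mathcal B^n$, and let $\zeta^n$ be either $\hat\psi^n$ or an element of $\mathcal A_t(\varphi)$. Suppose that
\[
d_n:=\int_0^t|\zeta^n_r-\hat\psi^n_r|\,dr+\int_0^t|g(\zeta^n_r)-g(\hat\psi^n_r)|\,dL_r\longrightarrow0
\]
in probability. Then $\limsup_n\{J^n(\psi^n)-J(\zeta^n)\}\le0$. If also $\sup_n\|\zeta^n\|_\infty<\infty$, then $J^n(\psi^n)-J(\zeta^n)\to0$.
\end{lemma}

\begin{proof}
We drop the index $n$ from the strategies and use the notation of Lemma \ref{lem_sde} with
\[
A_r=\int_0^rg(\zeta_v)dL_v,\qquad A'_r=\sum_{l\le nr,\ l<k}c_lg_n(\psi_l).
\]
Uniqueness for the SDEs in \eqref{continuous} and \eqref{discrete} gives $X=U-A$ and, by induction on $l$, $\log S^n_l=U'_{l/n}-\sum_{j<l}c_jg_n(\psi_j)$. With $\Pi_r=Q'_r\exp(U'_{\underline r})$, it follows that
\begin{equation}\label{representation}
\begin{aligned}
S_t&=Q_te^{U_t},&\qquad W_t&=w+\int_0^t\zeta_rQ_re^{U_r}dr,\\
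S^n_k&=\Pi_t,&W^n_k&=w+\int_0^t\hat\psi_r\Pi_rdr.
\end{aligned}
\end{equation}

\emph{Step 1: the MI factors.}
Let $\rho_n=\sup_r|Q'_r-Q_{\bar r}|\le1$. Note that
\[
\int_0^{\bar r}g(\hat\psi_v)dL_v=\sum_{l\le nr,\ l<k}g(n\psi_l)\Delta_lL.
\]
Since $|\prod_lx_l-\prod_ly_l|\le\sum_l|x_l-y_l|$ for numbers in $[0,1]$, we get
\[
\rho_n\le d_n+\sum_{l<k}\big|e^{-c_lg_n(\psi_l)}-e^{-g(n\psi_l)\Delta_lL}\big|.
\]
By Lemma \ref{lem_trade} and the independence of $\psi_l$ from $(c_l,\Delta_lL)$, the sum has expectation at most $\eta_n\E[\sum_l\psi_l]\le\eta_n\varphi$. Hence $\rho_n\to0$ in probability, and so $\E[\rho_n]\to0$. Moreover, $Q$ is non-increasing with values in $[0,1]$, so a telescoping sum gives
\begin{equation}\label{telescope}
Q_{\bar r}\le Q_r,\qquad\int_0^t(Q_r-Q_{\bar r})dr\le\frac1n.
\end{equation}
Therefore $\E[\int_0^t|Q_r-Q'_r|^2dr]\le\E[\rho_n]+1/n\to0$.

\emph{Step 2: the prices.}
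By Step 1 and Lemma \ref{lem_sde},
\[
R_n:=\rho_n+\sup_r(Q_r\wedge Q'_r)|U_r-U'_r|+\sup_r|U'_r-U'_{\underline r}|\longrightarrow0
\]
in probability, and every moment of $M_n:=\sup_r(e^{U_r}\vee e^{U'_r})$ is bounded in $n$. For $q,q'\ge0$ and $x,x'\in\R$ we have
\[
|qe^x-q'e^{x'}|\le(e^x\vee e^{x'})\big(|q-q'|+(q\wedge q')|x-x'|\big).
\]
Together with $Q_{\bar r}\le Q_r\le1$, this yields
\begin{equation}\label{prices}
\sup_r|\Pi_r-Q_{\bar r}e^{U_r}|\le M_nR_n.
\end{equation}

\emph{Step 3: the utilities.}
Put $\widetilde W=w+\int_0^t\zeta_rQ_{\bar r}e^{U_r}dr$. Since $\bar t=t$, \eqref{representation} and \eqref{prices} give
\[
|W^n_k-\widetilde W|\le M_n(\varphi R_n+d_n),\qquad
|\varphi^n_k-\varphi_t|\le d_n,\qquad|S^n_k-S_t|\le M_nR_n.
\]
All three bounds tend to zero in probability. The cash amounts $W^n_k,\widetilde W,W_t$ lie in $[w,w+\varphi M_n]$, and the prices $S^n_k,S_t$ lie in $[0,M_n]$. So the states are tight, and by \eqref{growth} their utilities are uniformly integrable. As $u$ is uniformly continuous on compact sets,
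\[
J^n(\psi)-\E[u(\widetilde W,\varphi_t,S_t)]\longrightarrow0.
\]
Finally, \eqref{telescope} shows that
\[
0\le W_t-\widetilde W\le M_n\|\zeta\|_\infty/n.
\]
The left inequality gives $\E[u(\widetilde W,\varphi_t,S_t)]\le J(\zeta)$, which proves the first assertion. If the speeds are bounded uniformly in $n$, the right inequality lets us replace $\widetilde W$ by $W_t$ in the argument above, which proves the second.
\end{proof}

Theorem \ref{main} is the conjunction of the next two statements.

\begin{proposition}\label{upper}
$\limsup_{n\to\infty}V^n_{[nt]}\le V_t$.
\end{proposition}

\begin{proposition}\label{lower}
$\liminf_{n\to\infty}V^n_{[nt]}\ge V_t$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{upper}]
By \eqref{growth}, \eqref{moments} and \eqref{representation}, $V^n_k$ is finite. Choose $\psi^n\in\mathcal A^n_k(\varphi)$ with $J^n(\psi^n)\ge V^n_k-1/n$, and take $\zeta^n=\hat\psi^n$, so that $d_n=0$. Lemmas \ref{lem_compare} and \ref{lem_info}(i) give
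\[
\limsup_nV^n_k\le\limsup_nJ(\hat\psi^n)\le V_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Given $\zeta\in\mathcal A_t(\varphi)$, take $\zeta^n=\zeta$, $\psi^n_0=0$ and
\[
\psi^n_l=\int_{(l-1)/n}^{l/n}\zeta_vdv,\qquad1\le l<k.
\]
Then $\psi^n\in\mathcal B^n$, $\psi^n_l$ is $\mathcal F_{l/n}$-measurable, and $\hat\psi^n\le\|\zeta\|_\infty$. For $r\in(0,t)$ and large $n$, $\hat\psi^n_r$ is the average of $\zeta$ over a subinterval of $[r-2/n,r]$. Hence $\hat\psi^n_r\to\zeta_r$ by left-continuity. Almost surely $L$ does not jump at $t$, so bounded convergence for the measures $dr$ and $dL_r$ gives $d_n\to0$ a.s. By Lemmas \ref{lem_compare} and \ref{lem_info}(ii),
\[
J(\zeta)=\lim_nJ^n(\psi^n)\le\liminf_nV^n_k.
\]
Taking the supremum over $\zeta$ completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec_concl}

Once the noises are coupled, the approximation hypotheses [A] and [B1] enter only through the one-trade bound of Lemma \ref{lem_trade}. That bound is linear in the size of the trade, so it can be summed along any strategy. This is why nothing has to be known about optimal strategies.

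The argument also uses slightly less than Theorem \ref{main} assumes. From [C] it needs only $\E[L_1]<\infty$. For $s>0$, it needs the monotonicity of $u$ only in the cash variable, and only for Proposition \ref{upper}.

\end{document}
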